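# Sparsity, Orthogonality and the Cost of Exact Search in Trinary-Projection Trees on Random Low-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—A trinary-projection (TP) tree splits space along signed sums of at most $s$ coordinates. We determine how well the best such tree of depth $O(\log n)$ supports exact nearest neighbor search, when pruning uses the distance from the query to a cell. The $n$ data points and the query are uniform on the unit sphere of a random $k$-dimensional subspace of $\mathbb R^d$. We assume that $R=(\log_2 n)/k$ lies in $[2,k]$ and that $k$ and $d/k$ exceed an absolute constant. Up to a factor $n^{O(\log R/R)}$, the optimal expected number of accessed nodes and points is

$$\min\Big\{\,n,\ \ \sqrt n\,\max\big(1,\tfrac{d}{ks}\big)^{k/4},\ \ \big(\tfrac{d}{\max(k,s)}\big)^{k/2}\Big\}.$$

The lower bound holds for every splitting rule. We then consider the requirement that the directions on each path be parallel or orthogonal. Up to the same factor, it costs nothing when $k$ is below a small multiple of $d/\ln d$. When $k\ge 2^Rd/\ln d$, it replaces $\max(k,s)$ by $k$ in the formula. For large $R$, this can raise the search exponent from nearly $0$ to nearly $1/2$.

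**Index Terms**—Nearest neighbor search, KD trees, trinary-projection trees, intrinsic dimension, lower bounds.

## 1 Introduction

A partition tree answers a nearest neighbor (NN) query by finding a close point and then ruling out the cells that are farther away. Splits along coordinate axes are cheap to evaluate, but the resulting cells may give weak distance bounds. Splits along principal components give better bounds and take $\Theta(d)$ operations each.

Wang et al. [1] proposed TP trees as a compromise. Their directions have entries in $\{-1,0,1\}$, so a split on $s$ axes takes $s$ additions. They also considered an *orthogonality condition*, under which the exact distance to a cell can be updated in constant time. Their experiments show clear gains for search under a time budget. They regard exact and $(1+\varepsilon)$-approximate search as unsatisfactory, because the distance bounds can be loose, and they leave open whether TP trees adapt to low-dimensional data.

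Loose bounds could be caused by the splitting heuristic, by the number of axes, or by the orthogonality condition. We separate these causes by optimizing over all trees of logarithmic depth, in a model of normalized descriptors with intrinsic dimension $k$. Table 1 shows the outcome in one limiting regime.

**TABLE 1.** The exponent of $n$ in the optimal search cost, up to $\pm O(\log R/R)$. Here $n=2^{Rk}$ with $R$ fixed, $k\to\infty$ and $k=o(d)$.

| Axes per split | All TP trees | Orthogonal, $k=o(d/\log d)$ | Orthogonal, $k=\omega(d/\log d)$ |
|---|---|---|---|
| $s=o(d/k)$, including KD trees | 1 | 1 | 1 |
| $d/k\le s=o(d)$ | 1/2 | 1/2 | 1/2 |
| $s=d$ | 0 | 0 | 1/2 |

### 1.1 Related Work

#### 1.1.1 Partition Trees

The classical analyses of backtracking [2], [3] fix the ambient dimension. So does the search bound for orthogonal TP trees in [1], which is exponential in $d$. Random projection trees and PCA trees shrink data diameters at a rate governed by the intrinsic dimension [4], [5]. A small diameter does not by itself permit pruning, since a cell can extend far beyond its data. Dasgupta and Sinha [6] bound the failure probability of search without backtracking. Bazzani and Dasgupta [7] analyze KD trees both with and without backtracking.

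Pestov [8] proves lower bounds for broad classes of trees from concentration of measure, in dimension much larger than $\log n$. Our data have intrinsic dimension below $\log n$, and the obstruction comes from the available directions. We know of no earlier matching bounds for backtracking as a function of sparsity or orthogonality.

#### 1.1.2 Orthogonal Sign Vectors

One of our lower bounds uses the fact that there are few orthogonal trinary frames. Partial Hadamard matrices have been counted when the rows are few [9]. For square Hadamard matrices, Ferber, Jain and Zhao [10] give the bound $2^{(1-c)d^2/2}$. Rao and Yehudayoff [11] prove anti-concentration of inner products when the two vectors together have more than $(1+\delta)d$ bits of entropy. These results do not suffice here, so the Supplemental Material proves the estimate that we need.

That proof borrows three ideas. Measures are decomposed at small entropy cost, as in [12]. Strong data processing inequalities are obtained from convex envelopes, as in [13]. Poincaré-type inequalities lead to Gaussian inner products, as shown for log-concave measures in [14].

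### 1.2 Our Approach

The distance from a query to a cell depends only on projections onto the directions of its path. On a sphere, the displacement from a data point to a query at distance $D$ has a radial part of length $D^2/2$ and a tangential part of length about $D$. The radial direction is known when the tree is built. The tangential direction is random.

A tree can therefore prune in two ways. It can capture the whole subspace, which takes about $k$ well-aligned directions. Or it can capture only the radial direction, which several sparse directions can do jointly. The second method is the source of the exponent $1/2$. We give a construction for each method and show that no tree does substantially better than the better of the two.

## 2 Definition

The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that constants in lower bounds may depend on the depth parameter $A$ below. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

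### 2.1 Trinary-Projection Tree

An *$s$-sparse TP tree* is a binary tree whose internal nodes test $w^Tx<b$. Here $b\in\mathbb R$, and $w\in\{-1,0,1\}^d$ has between $1$ and $s$ nonzero entries. The *cell* of a node is the set of all $x\in\mathbb R^d$ that reach it. A leaf stores the data points in its cell, and may store any number of them, including none.

The tree is *orthogonal* if any two directions on a root-to-leaf path are parallel or orthogonal. KD trees are the case $s=1$.

### 2.2 Data Model

Let $U\in\mathbb R^{d\times k}$ be a uniformly random matrix with orthonormal columns. Let $z_0,\dots,z_n$ be independent and uniform on the unit sphere of $\mathbb R^k$. The data are $x_i=Uz_i$ for $i\ge1$, and the query is $q=Uz_0$. Write $r=\min_i\|q-x_i\|$, and put

$$R=\frac{\log_2n}{k},\qquad \Delta=2^R=n^{1/k}.$$

We assume throughout that

$$2\le R\le k,\qquad C_0\le k\le d/C_0,\qquad 1\le s\le d, \tag{1}$$

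where $C_0$ is a large absolute constant. A *rule* builds a tree from $U$ and the data, with unlimited computation but without seeing $q$.

The measure $\operatorname{cap}(t)$ of the points of the sphere within distance $t$ of a given one satisfies

$$\operatorname{cap}(t)\le t^{k-1}\quad(t>0),\qquad \operatorname{cap}(t)\ge(t/4)^k\quad(0<t\le2). \tag{2}$$

The first bound follows by projecting the cap onto its tangent plane. The second follows from a $t$-net of size $(1+2/t)^k$.

### 2.3 Search Cost

A *branch-and-bound search* with parameter $\varepsilon\in[0,1]$ gives each node a key that is at most the distance from $q$ to its cell. It may discard a node only when $1+\varepsilon$ times the key is at least the best distance found so far. It examines all points of each leaf that it opens. Its *cost* is the number of opened nodes plus the number of examined points. Every such search opens every node whose cell is at distance less than $r/2$ from $q$.

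Our upper bounds use exact priority search with the incremental keys of Arya and Mount [15]. In our trees, the distinct unit directions on a path form a matrix $W$ with $\|W\|\le2$, and a cell is the set where $W^Tx$ lies in a box. The key is the distance from $W^Tq$ to that box, halved if the tree is not orthogonal. A split changes one side of the box, so the projection and the key update together take $O(s)$ operations. Priority search opens only nodes whose key is at most $r$.

### 2.4 Optimal Cost

Define

$$a=\min\Big(1,\sqrt{\tfrac{ks}{d}}\Big),\qquad \Lambda_\perp=\min\Big\{\Delta,\ \sqrt{\tfrac\Delta a},\ \sqrt{\tfrac dk}\Big\},\qquad \Lambda=\min\Big\{\Lambda_\perp,\ \sqrt{\tfrac ds}\Big\}.$$

Call a tree *shallow* if its depth is at most $A\log_2n$, where $A$ is any fixed, sufficiently large constant. The next two theorems assume (1) and hold with probability at least $1-Ce^{-ck}$ over $U$. Expected costs are taken over the data and the query.

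**Theorem 1.**

*(a) For every rule that builds shallow $s$-sparse TP trees, every branch-and-bound search has expected cost at least $R^{-Ck}\Lambda^k$.*

*(b) For some such rule, exact priority search has expected cost at most $R^{Ck}\Lambda^k$.*

**Theorem 2.** *Consider rules that build shallow, orthogonal, $s$-sparse TP trees.*

*(a) For some rule, exact priority search has expected cost at most $R^{Ck}\Lambda_\perp^k$.*

*(b) If $k\le c_0d/\ln d$, where $c_0>0$ is a small absolute constant, then some rule achieves $R^{Ck}\Lambda^k$.*

*(c) If $k\ge\Delta d/\ln d$, then every rule and every branch-and-bound search have expected cost at least $R^{-Ck}\Lambda_\perp^k$.*

The error factor is $R^{Ck}=n^{C(\log_2R)/R}$, so the bounds determine the exponent of $n$ as $R$ grows.

## 3 Construction

This section proves the upper bounds. Write $U=G(G^TG)^{-1/2}$, where $G$ is a standard Gaussian $d\times k$ matrix. With probability $1-Ce^{-cd}$, the singular values of $G$ lie in $[\sqrt d/2,2\sqrt d]$. This and the other standard concentration and net estimates below can be found in [16].

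Let $S$ be a fixed set of $\ell\ge C_1k$ coordinates, where $C_1$ is a large integer constant. A subscript $S$ denotes restriction to these rows. Gaussian concentration and a net give $\|G_S\|\le2\sqrt\ell$ and $\|G_Sz\|_1\ge\ell\|z\|/2$ for all $z$. Hence, with probability $1-Ce^{-c\ell}$,

$$\tfrac14\sqrt{\ell/d}\,\|z\|\le\frac{\|U_Sz\|_1}{\sqrt\ell}\le\|U_Sz\|\le4\sqrt{\ell/d}\,\|z\|\qquad\text{for all }z. \tag{3}$$

We never split an empty node, so our trees have $O(n\log n)$ nodes. By (2), $\Pr(r>8/\Delta)\le\exp(-2^k)$. Since $n\le2^{k^2}$, this event contributes $O(1)$ to the expected cost. We may therefore count accesses only on the event $r\le8/\Delta$.

### 3.1 Grid Refinement

**Lemma 1.** *Let $W$ have $m$ unit columns, and let $\delta>0$. Suppose that the data of a node satisfy $\|W^Tx-p\|\le\lambda$. Take the grid of cubes of diameter $\delta$ in $\mathbb R^m$ with a vertex at $p$. Using $O(m\log(2+\lambda/\delta))$ levels of splits along grid hyperplanes, the node can be divided so that each resulting nonempty node confines $W^Tx$ to one cube.*

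*Proof.* Put $K=\lceil\lambda/\delta\rceil$ and $y=W^Tx-p$. Group the grid intervals in each coordinate into runs of $K$. A run has length at least $\lambda/\sqrt m$. For coordinate $j$, test the sign of $y_j$, walk outward to its run, and bisect the run. This takes at most $2+\sqrt m|y_j|/\lambda+\lceil\log_2K\rceil$ tests. Sum over $j$ and use $\|y\|_1\le\sqrt m\lambda$. ∎

By comparing volumes, a ball of radius $O(\delta)$ meets at most $C^m$ cubes.

### 3.2 Capturing the Subspace

**Lemma 2.** *Let $W$ consist of $O(k)$ normalized $s$-sparse trinary directions. Suppose that $\|W\|\le2$ and that $\|W^TUz\|\ge\beta\|z\|$ for all $z$. Then there is a shallow tree using these directions whose expected cost is at most $(C/\beta)^k$.*

*Proof.* Apply Lemma 1 at the root with $p=0$, $\lambda=2$ and $\delta=1/\Delta$. The depth is $O(kR)$.

The box of an opened node is a union of cubes and lies within $2r\le16\delta$ of $W^Tq$. It therefore contains one of $C^k$ cubes. The boxes containing a given cube lie on one path. So at most $C^k\cdot O(kR)$ nodes are opened, and this is again at most $C^k$.

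An examined point satisfies $\|W^T(x_i-q)\|\le17\delta$, and hence $\|z_i-z_0\|\le17/(\beta\Delta)$. By (2), the expected number of such points is at most $\Delta(17/\beta)^{k-1}$. The claim follows from $\Delta\le2^k$ and $\beta\le2$. ∎

By (3), the first $C_1k$ coordinate axes give $\beta=c\sqrt{k/d}$. Thus a KD tree achieves cost $(Cd/k)^{k/2}$. Denser directions do better.

**Lemma 3.** *Let $s\ge C_2k$, where $C_2$ is a large constant. With probability $1-Ce^{-ck}$, there are $k$ directions satisfying the hypotheses of Lemma 2 with $\beta=c\sqrt{s/d}$. If $k\le c_0d/\ln d$, they can be chosen pairwise orthogonal.*

*Proof.* Fix a set $S$ of $s$ coordinates, and let $W$ equal $\operatorname{sign}(G_S)/\sqrt s$ on $S$ and zero elsewhere. For unit vectors $u,v$, the quantity $\sqrt s\,u^TW^TGv$ is a sum of $s$ independent subexponential variables, each with mean $\sqrt{2/\pi}\,u^Tv$. Bernstein's inequality and a net give

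$$\big\|W^TG-\sqrt{2s/\pi}\,I\big\|\le\sqrt s/10.$$

The standard bound for sign matrices gives $\|W\|\le2$. This proves the first claim.

For the second claim we use the pigeonhole argument of Siegel's lemma. Take $\lfloor d/s\rfloor$ disjoint blocks of $s$ coordinates, and distribute the indices $1,\dots,k$ evenly among them. Each index has at most $2ks/d\le2c_0s/\ln d$ predecessors in its block. Let $\gamma_j$ be column $j$ of $G$, restricted to the block of $j$. Except with probability $Ce^{-cs}$, we have $3s/4\le\|\gamma_j\|_1\le s$ and $\|\gamma_j\|\le2\sqrt s$.

We choose $w_1,w_2,\dots$ in order, with $w_j$ supported on the block of $j$. Classify the sign vectors $u$ on this block by the values of $u^Tw_l$ and $\lfloor u^T\gamma_l\rfloor$ over all predecessors $l$. There are at most $e^{8c_0s}$ classes. Let $F$ be a largest class, chosen independently of $\gamma_j$.

If $c_0$ is small, concentration on the cube shows that, except with probability $Ce^{-cs}$, there are $u,u'\in F$ within Hamming distance $s/1000$ of $\operatorname{sign}\gamma_j$ and $-\operatorname{sign}\gamma_j$ respectively. Put $w_j=(u-u')/2$. This vector is trinary and agrees with $\operatorname{sign}\gamma_j$ outside $s/500$ coordinates. Therefore $w_j^T\gamma_j\ge s/2$. For every predecessor $l$, it satisfies

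$$w_j^Tw_l=0,\qquad |w_j^T\gamma_l|\le1/2.$$

If a step fails, use any real unit vector on the block that is orthogonal to the predecessors, so that the process is always defined. The total failure probability is at most $Cke^{-cs}$.

Normalize the $w_j$ to form $W$. When no step fails, the diagonal entries of $W^TG$ are at least $\sqrt s/2$, and the entries $(j,l)$ with $l$ a predecessor of $j$ have total Frobenius norm at most $\sqrt k$.

The remaining entries are independent standard Gaussians. To see this, reveal $\gamma_1,\gamma_2,\dots$ in order and then the rest of $G$. Each such entry projects a fresh Gaussian vector onto one of several orthonormal directions already chosen. By Jensen's inequality and Gaussian concentration, these entries form a matrix of norm at most $3\sqrt k$ with probability $1-e^{-k/2}$. The least singular value of $W^TG$ is then at least $\sqrt s/2-4\sqrt k\ge\sqrt s/4$. ∎

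### 3.3 Capturing the Radial Direction

**Lemma 4.** *Let $S$ satisfy (3). For every unit vector $z$ there is $w\in\{-1,1\}^S$ such that*

$$\Big\|\frac{U_S^Tw}{\sqrt\ell}-\frac14\sqrt{\frac\ell d}\;z\Big\|\le4\sqrt{\frac kd}.$$

*Proof.* The convex set $\{U_S^Tt/\sqrt\ell:t\in[-1,1]^S\}$ has support function $v\mapsto\|U_Sv\|_1/\sqrt\ell$. By (3), it contains $\frac14\sqrt{\ell/d}\,z$. Round the corresponding $t$ to independent signs with mean $t$. The expected squared error is at most $\|U_S\|_F^2/\ell\le16k/d$. ∎

We cut $w$ into sparse pieces with disjoint supports. These pieces are orthogonal, and their span contains $w$. The construction alternates between localizing the data and splitting along such pieces. Each alternation costs a factor $C^k$, so we use only about $\log_2R$ of them. Put

$$J=\lceil\log_2R\rceil,\qquad \rho_j=\Delta^{-1+2^{-j}},\qquad \ell=\min\big(ks,\lfloor d/(2J)\rfloor\big).$$

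Then $\rho_0=1$, $1/\Delta\le\rho_J\le2/\Delta$, and $\sqrt{\rho_j}/\rho_{j+1}=\sqrt\Delta$.

Fix disjoint blocks $S_0,\dots,S_J$, with $|S_0|=C_1k$ and the others of size $\ell$. Write $a_0=\sqrt{C_1k/d}$ and $a_*=\sqrt{\ell/d}$. Then $a/(2\sqrt J)\le a_*\le a$.

**Algorithm 1** Radial tree construction

The root is the only stage-0 node. For $j=1,\dots,J$, process each stage-$(j-1)$ node. Its points $z_i$ lie in a ball of radius $\rho_{j-1}$.

1. Apply Lemma 1 along the axes of $S_0$, with $\lambda=4a_0\rho_{j-1}$ and $\delta=a_0\rho_j/4$. By (3), the points in each resulting node are within $\rho_j$ of one another.
2. In each resulting nonempty node, choose one of its points $z_*$. Obtain $w$ from Lemma 4 for $S_j$ and $z_*$.
3. Cut $w$ into at most $k$ pieces with disjoint supports of size at most $s$. Normalize them to form $W$.
4. Apply Lemma 1 along $W$, with $p=W^TUz_*$ and $\lambda=\delta=4a_*\rho_j$. The resulting nonempty nodes are stage-$j$ nodes.

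The stage-$J$ nodes are leaves.

**Lemma 5.** *Suppose that $\ell\ge C_1k$, that $k/d\le a/\Delta$, and that all blocks satisfy (3). Then Algorithm 1 builds a shallow, orthogonal, $s$-sparse tree with expected cost at most $R^{Ck}(\Delta/a)^{k/2}$.*

*Proof.* Distinct directions on a path have disjoint supports. The depth is $\sum_jO(k\log(2\rho_{j-1}/\rho_j))=O(kR)$.

*Opened nodes are close to the query.* Suppose that a stage-$j$ node with chosen point $z_*$ is opened. Its cell is within $r$ of $q$, so

$$\|W^TU(z_0-z_*)\|\le r+8a_*\rho_j\le16\rho_j.$$

The unit vector $w/\sqrt\ell$ lies in the span of $W$. With $D=\|z_0-z_*\|$, we have $z_*^T(z_*-z_0)=D^2/2$. Lemma 4 therefore gives

$$\frac{a_*D^2}{8}-4\sqrt{\frac kd}\,D\le16\rho_j.$$

Since $k/d\le a\rho_j$, all points of the node lie within distance $D_j=C\sqrt{J\rho_j/a}$ of $z_0$.

*Few nodes are that close.* Consider the points of one stage-$(j-1)$ node that lie in a ball of radius $t$. Cover this ball by $(1+2t/\rho_j)^k$ balls of radius $\rho_j$. The image of each meets at most $C^k$ cubes in step 1, and step 4 multiplies the count by at most $C^k$. So these points occupy at most $C^k\max(1,t/\rho_j)^k$ stage-$j$ nodes.

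Apply this bound at stages $i=1,\dots,j$ with $t=\min(D_j,\rho_{i-1})$. The product telescopes. It shows that at most $C^{jk}(D_j/\rho_j)^k$ stage-$j$ nodes are opened.

Each of them has at most $C^k(\rho_j/\rho_{j+1})^k$ stage-$(j+1)$ descendants, with $O(\log n)$ intermediate nodes and empty leaves per descendant. The number of nodes opened between these two stages is thus at most

$$R^{Ck}(D_j/\rho_{j+1})^k\le R^{Ck}(\Delta/a)^{k/2}.$$

The whole first stage has at most $C^k\Delta^{k/2}$ nodes. By (2), the expected number of examined points is at most $nD_J^{k-1}\le R^{Ck}(\Delta/a)^{k/2}$. ∎

### 3.4 Choosing the Tree

*Proof of Theorem 2(a).* A single leaf costs $\Delta^k+1$, and the KD tree of Section 3.2 costs $(Cd/k)^{k/2}$. Lemma 5 supplies the remaining term of $\Lambda_\perp$, except in three cases.

- If $k/d>a/\Delta$, that term exceeds $\sqrt{d/k}$.
- If $s<C_1$, that term is at least a constant times the geometric mean of the other two.
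- If $\lfloor d/(2J)\rfloor<C_1k$, the KD tree already costs at most $R^{Ck}$.

The blocks all satisfy (3) with probability $1-CJe^{-ck}$. This is of the required form, since $J\le1+\log_2k$. ∎

*Proof of Theorems 1(b) and 2(b).* If $s<C_2k$, then $\Lambda_\perp\le C\Lambda$. Otherwise, Lemmas 2 and 3 supply the additional term $\sqrt{d/s}$. ∎

## 4 Analysis

This section proves the lower bounds. For a path, let $P$ be the orthogonal projection onto the span of its directions.

### 4.1 Search Cost of an Arbitrary Tree

**Lemma 6.** *Fix $U$. Suppose that every path of every tree built by a rule satisfies $\|PU\|\le\alpha$ and $\|PU\|_F\le\beta\sqrt k$. Then every branch-and-bound search has expected cost at least*

$$\Big(c\,\min\big\{\Delta,\ \sqrt{\Delta/\alpha},\ 1/\beta\big\}\Big)^k.$$

*Proof.* Put $r_0=1/(4\Delta)$ and

$$D=\min\Big\{1,\ \sqrt{\frac{r_0}{2\alpha}},\ \frac{r_0}{12\beta}\Big\}.$$

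If $D<32r_0$, opening the root already gives the claim. Otherwise, let $E_i$ be the event $r_0<\|z_0-z_i\|\le D$. By (2) and $\Delta\le2^k$,

$$\Pr(E_i)\ge(D/4)^k-r_0^{k-1}\ge\tfrac12(D/4)^k.$$

Condition on the data and on $E_i$. The tree is now fixed. Let $P$ belong to the path to the leaf of $x_i$. The point $q-P(q-x_i)$ passes the same tests on this path as $x_i$. So the distance from $q$ to this leaf is at most $\|PU(z_0-z_i)\|$.

With $t=\|z_0-z_i\|$, we can write $z_0-z_i=-(t^2/2)z_i+t'\omega$. Here $0\le t'\le t$, and $\omega$ is a uniform unit vector orthogonal to $z_i$. We have

$$\mathbb E\|PU\omega\|^2\le\frac{\beta^2k}{k-1}\le2\beta^2.$$

By Markov's inequality, with conditional probability at least $3/4$ the distance to the leaf is less than $\alpha D^2/2+3\beta D\le r_0/2$.

Next condition only on $z_0$ and $z_i$. The probability that another data point is within $r_0$ of $q$ is at most $nr_0^{k-1}\le1/8$.

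Hence, given $E_i$, the leaf of $x_i$ is at distance less than $r/2$ with probability at least $5/8$, and then $x_i$ is examined. Summing over $i$ gives expected cost at least $\frac14(\Delta D/4)^k$. ∎

### 4.2 Sparse Directions

Let $h=\lceil ARk\rceil$, which bounds the depth. For a fixed projection $P$ of rank at most $h$, Gaussian concentration gives

$$\Pr\big(\|PG\|_F>\sqrt{hk}+t\big)\le e^{-t^2/2}.$$

So for any fixed finite family $\mathcal F$ of such projections, with probability $1-Ce^{-ck}$,

$$\|PU\|_F^2\le C\,\frac{hk+\ln|\mathcal F|}{d}\qquad\text{for all }P\in\mathcal F. \tag{4}$$

*Proof of Theorem 1(a).* There are at most $(2ed/s)^s$ trinary vectors with at most $s$ nonzero entries. The family of all path projections therefore has $\ln|\mathcal F|\le hs\ln(2ed/s)$.

A path also involves at most $\ell'=\min(d,hs)$ coordinates. For a fixed set $S$ of that size, $\|G_S\|\le\sqrt{\ell'}+\sqrt k+t$ except with probability $e^{-t^2/2}$. A union bound over $S$ gives, with probability $1-Ce^{-ck}$,

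$$\|PU\|^2\le C\,\frac{\ell'}d\ln\frac{ed}{\ell'}\qquad\text{for all }P\in\mathcal F.$$

Apply the inequality $x\ln(e/x)\le(x+y)\ln(e/y)$, valid for $x,y\in(0,1]$, with $y=\Delta^{-2}$. Together with (4), it shows that Lemma 6 applies with

$$\alpha^2=CR^2\big(a^2+\Delta^{-2}\big),\qquad \beta^2=CR^2\Big(\frac{k+s}d+\Delta^{-2}\Big). \tag{5}$$

For these values, the minimum in Lemma 6 is at least $c\Lambda/R$. ∎

### 4.3 Orthogonal Directions

The following estimate is proved in the Supplemental Material.

**Proposition 1.** *Let $2\le m\le d$ and $t\ge1$. The number of matrices in $\{-1,0,1\}^{m\times d}$ with pairwise orthogonal rows is at most*

$$\exp\Big(C\,\frac{t\,d^2}{\ln d}+C\,md\,e^{-t}\Big).$$

*Proof of Theorem 2(c).* If $ks<d$, then $s<\ln d\le k$. In that case $\Lambda=\Lambda_\perp$, and Theorem 1(a) applies.

Otherwise $a=1$, so $\Lambda_\perp=\min\{\sqrt\Delta,\sqrt{d/k}\}$. Take one direction from each parallel class on a path, and pad with zero rows to $m=\min(h,d)$ rows. Proposition 1 with $t=R$ bounds the family of all path projections of orthogonal trees:

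$$\ln|\mathcal F|\le C\Big(\frac{Rd^2}{\ln d}+\frac{hd}\Delta\Big)\le\frac{CRkd}\Delta.$$

By (4), Lemma 6 applies with

$$\alpha=1,\qquad\beta^2=CR\Big(\frac kd+\frac1\Delta\Big). \tag{6}$$

The minimum in Lemma 6 is then at least $c\Lambda_\perp/\sqrt R$. ∎

## 5 Discussion

### 5.1 Change of Basis

For data in a single subspace, a preliminary PCA rotation removes the difficulty. This is consistent with the gains from PCA preprocessing reported in [1]. The remedy fails when the local subspace varies across the data set.

**Theorem 3.** *Assume (1). Take $d^3$ independent copies of the data model, with $n$ points each. Translate the spheres so that they are at distance more than 2 from one another, and draw the query from a uniformly chosen sphere. Keep the depth bound $A\log_2n$. With probability at least $1-e^{-d}$ over the subspaces, the lower bounds of Theorems 1(a) and 2(c) hold even for rules that first apply an orthogonal transformation of their choice.*

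*Proof.* Fix an orthogonal matrix $O$. For each sphere, with matrix $U_j$, the matrix $OU_j$ is uniformly distributed. It violates the relevant bounds (5) or (6) with probability at most $1/100$, independently over $j$. So the probability that half of the spheres violate them is at most $5^{-d^3}$.

The orthogonal group has a $d^{-1/2}$-net of size $(3\sqrt d)^{d^2}$ in operator norm. Take a union bound over this net. Since $\alpha,\beta\ge d^{-1/2}$, for every $O$ at least half of the spheres satisfy the bounds with $2\alpha$ and $2\beta$.

Now repeat the proof of Lemma 6, averaging over the sphere of the query. The probability $3/4$ becomes $3/8$, which still exceeds the loss of $1/8$. ∎

### 5.2 Adaptation to Low-Dimensional Data

For backtracking search in this model, TP trees with a bounded number of axes do not adapt to the intrinsic dimension. Their optimal cost is $\min\{n,(d/k)^{k/2}\}$ up to the error factor, the same as for KD trees.

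For fixed $R$ and $k=o(d)$, the first improvement comes at $s\approx d/k$. At that sparsity, one descent costs about as much as one distance computation. A second improvement needs $s=\Omega(d)$.

### 5.3 Limitations

The bounds concern trees of logarithmic depth that prune by distance to the cell. They do not cover bounding balls or boxes stored in addition to the splits. They also do not cover search under a time budget, which may find the nearest neighbor without certifying it.

For orthogonal trees with $c_0d/\ln d<k<\Delta d/\ln d$, we show only that the optimum lies between the two formulas. We do not give an efficient implementation of the pigeonhole step in Lemma 3. The constants are large, so the results are asymptotic and make no numerical prediction for particular descriptors.

## 6 Conclusion

On random low-dimensional spherical data, the optimal exponent of backtracking in shallow TP trees has a closed form, up to an additive $O(\log R/R)$. For large fixed $R$ and $k=o(d)$, trees with a bounded number of axes have exponent nearly $1$. About $d/k$ axes per split reduce it to nearly $1/2$, and dense splits reduce it to nearly $0$. The orthogonality condition preserves the last gain when $k$ is well below $d/\log d$ and removes it when $k$ is well above.

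## References

[1] J. Wang, N. Wang, Y. Jia, J. Li, G. Zeng, H. Zha, and X.-S. Hua. Trinary-projection trees for approximate nearest neighbor search. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2014.

[2] J. H. Friedman, J. L. Bentley, and R. A. Finkel. An algorithm for finding best matches in logarithmic expected time. *ACM Trans. Math. Softw.*, 1977.

[3] S. Arya, D. M. Mount, N. S. Netanyahu, R. Silverman, and A. Y. Wu. An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. *J. ACM*, 1998.

[4] S. Dasgupta and Y. Freund. Random projection trees and low dimensional manifolds. In *STOC*, 2008.

[5] N. Verma, S. Kpotufe, and S. Dasgupta. Which spatial partition trees are adaptive to intrinsic dimension? In *UAI*, 2009.

[6] S. Dasgupta and K. Sinha. Randomized partition trees for exact nearest neighbor search. arXiv:1302.1948.

[7] M. Bazzani and S. Dasgupta. Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313.

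[8] V. Pestov. Lower bounds on performance of metric tree indexing schemes for exact similarity search in high dimensions. *Algorithmica*, 2013.

[9] W. de Launey and D. A. Levin. A Fourier-analytic approach to counting partial Hadamard matrices. arXiv:1003.4003.

[10] A. Ferber, V. Jain, and Y. Zhao. On the number of Hadamard matrices via anti-concentration. arXiv:1808.07222.

[11] A. Rao and A. Yehudayoff. Anti-concentration in most directions. arXiv:1811.06510.

[12] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530.

[13] V. Anantharam, A. Gohari, S. Kamath, and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. Preprint, 2013.

[14] H. Jiang, Y. T. Lee, and S. Vempala. A generalized central limit conjecture for convex bodies. In *Geometric Aspects of Functional Analysis*, 2020.

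[15] S. Arya and D. M. Mount. Algorithms for fast vector quantization. In *Data Compression Conference*, 1993.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Supplemental Material: Proof of Proposition 1

The notation here is independent of the main text. The symbols $H$, $I$ and $D$ denote entropy, mutual information and relative entropy, in nats. We may assume that $d$ is large.

The plan is to reveal rows of a random matrix with orthogonal rows. Two independent vectors that vary in common directions rarely have a prescribed inner product. So each revealed row gives information about every other row that shares directions with it.

### A.1 Regular Distributions

Fix $L\ge1$. For a finitely supported $x\sim\mu$ in $\mathbb R^d$, put $O=x+\sqrt L\,g$, where $g$ is an independent standard Gaussian vector. Write $K\mu$ for the law of $O$. Call $\mu$ *regular* if

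$$D(K\mu'\|K\mu)\le\tfrac12D(\mu'\|\mu)\qquad\text{for all }\mu'\ll\mu.$$

Regularity is invariant under translation.

**Lemma 7.** *Every random $x\in\{-1,0,1\}^d$ admits a finitely valued random label $b$ such that $I(x;b)\le d/L$ and every conditional law of $x$ given $b$ is regular.*

*Proof.* The function $F(\mu)=I_\mu(x;O)-H(\mu)/2$ is continuous on a finite-dimensional simplex. By Carathéodory's theorem and compactness, some finite mixture $\mu=\sum_bp_b\mu_b$ minimizes $\sum_bp_bF(\mu_b)$. Comparison with the trivial mixture gives

$$I(x;b)\le2I(x;O)\le d/L.$$

Split a component as $\mu_b=\epsilon\mu'+(1-\epsilon)\mu''$, and let $u$ indicate the part. Minimality gives $I(u;O)\le I(u;x)/2$ within this component. The left side is at least $\epsilon D(K\mu'\|K\mu_b)$. Also $I(u;x)=\epsilon D(\mu'\|\mu_b)+O(\epsilon^2)$. Let $\epsilon\to0$. ∎

**Lemma 8.** *Let $x$ be regular with mean zero.*

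*(a) For all $v$, we have $\mathbb Ee^{v^Tx}\le e^{L\|v\|^2/2}$.*

*(b) Every square-integrable $\Phi(O)$ with complex vector values satisfies*

$$\operatorname{Var}\big(\mathbb E[\Phi\mid x]\big)\le\mathbb E\operatorname{Var}(\Phi\mid x).$$

*Proof.* (a) Let $\sigma^2$ be the least constant that can replace $L$ in (a). It is finite because $x$ is bounded. Suppose that $\mu'$ has mean $p$. The variational formula for relative entropy, with linear test functions, gives

$$D(K\mu'\|K\mu)\ge\frac{\|p\|^2}{2(\sigma^2+L)}.$$

Hence $D(\mu'\|\mu)\ge\|p\|^2/(\sigma^2+L)$, and

$$\ln\mathbb Ee^{v^Tx}=\sup_{\mu'}\big(v^Tp-D(\mu'\|\mu)\big)\le(\sigma^2+L)\|v\|^2/4.$$

Thus $\sigma^2\le(\sigma^2+L)/2$, which gives $\sigma^2\le L$.

(b) Let $f$ be real with mean zero. Expand the definition of regularity to second order at $\mu'=(1+\epsilon f)\mu$. This gives $\operatorname{Var}(\mathbb E[f\mid O])\le\operatorname{Var}(f)/2$. The adjoint operator has the same norm, so $\operatorname{Var}(\mathbb E[\Phi\mid x])\le\operatorname{Var}(\Phi)/2$ for real $\Phi$. Apply the law of total variance and sum over coordinates. ∎

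### A.2 Anti-Concentration

**Lemma 9.** *Let $L\le d^{1/4}$. Let $x,y\in\{-1,0,1\}^d$ be independent and regular, with covariances $\Sigma,\Sigma'$. Put $v^2=\operatorname{tr}(\Sigma\Sigma')$. Then*

$$\sup_t\Pr(x^Ty=t)\le C\big(\sqrt d/v+L^2\big)d^{-1/16}.$$

*Proof.* Put $\Theta=d^{-7/16}$. We bound the characteristic function of $x^Ty$ at a fixed $\theta_0\in[0,\Theta]$.

Centering $x$ and $y$ multiplies $e^{i\theta_0x^Ty}$ by a phase depending on $x$ and a phase depending on $y$. So take both vectors to be centered, and fix a function $\chi(y)$ of modulus one. For $0\le\theta\le\Theta$, define

$$\omega=\chi(y)e^{i\theta x^Ty},\qquad f(x)=\mathbb E_y\omega,\qquad \bar f=\mathbb Ef,$$

$$e(x)=\mathbb E_y[\omega y]-i\theta\bar f\,\Sigma'x,\qquad S(x)=\mathbb E_y[\omega\,yy^T].$$

It suffices to bound $\mathbb E|f|\le|\bar f|+\sqrt{\operatorname{Var}f}$ at $\theta=\theta_0$.

*Moment bounds.* Put $u=\theta\sqrt L$, so that $u^2\sqrt{Ld}\le1$. Let $Z=y^Ty'$, where $y'$ is an independent copy of $y$. Since $\|y'\|\le2\sqrt d$, Lemma 8(a) gives $\mathbb Ee^{tZ}\le e^{2Ldt^2}$. Therefore

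$$\mathbb E\big[|Z|^pe^{u^2|Z|}\big]\le C(Ld)^{p/2}\qquad(p=1,3). \tag{7}$$

Lemma 8(a) also gives $\Sigma'\preceq LI$, and so $\|\Sigma'\|_F^2\le Ld$.

For a real symmetric matrix $B$, apply Lemma 8(b) to $y$ and the quadratic form of $B$. This gives

$$\operatorname{Var}(y^TBy)\le4L\,\mathbb E\|By\|^2+2L^2\|B\|_F^2\le6L^2\|B\|_F^2.$$

By duality and $|\omega|=1$, for every $x$,

$$\|S(x)-f(x)\Sigma'\|_F^2\le6L^2. \tag{8}$$

*The functions $f$ and $e$ are nearly constant.* Let $\xi_y=\exp(iu\,g^Ty+u^2\|y\|^2/2)$. The product $\omega\xi_y$ depends on $(x,g)$ only through $O=x+\sqrt Lg$. Moreover, $\mathbb E_g\xi_y=1$ and $\mathbb E_g[\xi_y\overline{\xi_{y'}}]=e^{u^2Z}$.

Apply Lemma 8(b) to $\mathbb E_y[\omega\xi_y]$, whose conditional mean is $f(x)$. By (7),

$$\operatorname{Var}f\le\mathbb E|e^{u^2Z}-1|\le Cu^2\sqrt{Ld}\le CL^{3/2}d^{-3/8}. \tag{9}$$

Next take $\Phi=\mathbb E_y[\omega\xi_yy]-i\theta\bar f\,\Sigma'O$. Its conditional mean is $e(x)$, and

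$$\Phi-e(x)=iu\big(S(x)-\bar f\Sigma'\big)g+\mathbb E_y\big[\omega y\,(\xi_y-1-iu\,g^Ty)\big].$$

The two terms are orthogonal as functions of $g$. The second has second moment at most $\mathbb E\big[|Z|\,|e^{u^2Z}-1-u^2Z|\big]$. Lemma 8(b) and (7)–(9) now give

$$\operatorname{Var}e\le u^2\big(12L^2+2Ld\operatorname{Var}f\big)+Cu^4(Ld)^{3/2}\le CL^4d^{-1/4}.$$

*A differential equation.* Since $\mathbb Ex=0$,

$$\frac{d\bar f}{d\theta}=i\,\mathbb E\big[x^T\mathbb E_y(\omega y)\big]=-\theta v^2\bar f+i\,\mathbb E\big[x^T(e(x)-\mathbb Ee)\big].$$

The last term has modulus at most $\sqrt{d\operatorname{Var}e}\le CL^2d^{3/8}$. Integrating from $|\bar f(0)|\le1$ and using (9), we obtain

$$\mathbb E|f|\le e^{-\theta^2v^2/2}+CL^2d^{-1/16}.$$

Esseen's inequality bounds every atom of a real random variable with characteristic function $\varphi$ by $C\Theta^{-1}\int_0^\Theta|\varphi|$. The lemma follows. ∎

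### A.3 Entropy and Rank

**Lemma 10.** *Let $x\in\{-1,0,1\}^d$ be random, and let $0<\tau<1$. Let $\kappa$ be the number of eigenvalues of its covariance that are at least $\tau^2/3$. There are code lengths for $x$, satisfying Kraft's inequality, that are at most $3\kappa+\eta(x)$ nats. Here $\eta\ge0$ and*

$$\mathbb E\eta\le\ln(d+1)+4\tau d\ln(2d).$$

*Proof.* Repeatedly select a coordinate whose best affine prediction from the selected coordinates has mean squared error above $\tau$. Suppose that this stops after $p$ selections. The covariance of the selected coordinates has determinant at least $\tau^p$ and trace at most $p$.

If more than $p/2$ of its eigenvalues were below $\tau^2/3$, the arithmetic-geometric mean inequality would bound its determinant by $(\tau^2/3)^{p/2}e^{p/e}<\tau^p$. By interlacing, $p\le2\kappa$.

Encode the selected coordinates in $p\ln3\le3\kappa$ nats. Predict every other coordinate and round it, which fails with probability at most $4\tau$. Encode the number of failures, and then the position and correct value of each. ∎

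### A.4 Revealing Rows

**Lemma 11.** *Let $X$ be a random trinary matrix with rows $x_1,\dots,x_m$ and a deterministic Gram matrix $\Gamma=XX^T$. Put $\bar H=\frac1m\sum_iH(x_i)$. There is a finitely valued random variable $Y$ with*

$$I(X;Y)\le Cd,\qquad\frac1m\sum_iI(x_i;Y)\ge\frac{\ln d}{60d}\,\bar H-C.$$

*Proof.* Put $Q=\lceil\ln d\rceil$, $L=N=Q^2$ and $\tau=Q^{-3}$. Fix a labeling from Lemma 7 for each row. Draw independent uniform indices $j_0,\dots,j_N$, independently of $X$. Given $X$ and the indices, independently draw a label $b_l$ for each $x_{j_l}$.

The *items* $(j_l,b_l)$ are exchangeable. Each determines a regular law, namely the conditional law of its row given its label. Let $P_l$ project onto the eigenvectors of the covariance of this law with eigenvalue at least $\tau^2/3$. Let $\kappa_l$ be the rank of $P_l$.

Call an item *wide* if $\kappa_l\ge d/Q$. Call two wide items *linked* if

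$$\operatorname{tr}(P_lP_{l'})>\frac{\kappa_l\kappa_{l'}}{2d}.$$

Scan items $1,\dots,N$, accepting each wide item that is not linked to one already accepted. Let $Y$ consist of these $N$ items together with the rows $x_{j_l}$ of the accepted ones.

*The cost of $Y$.* Let $\kappa$ be the sum of the accepted ranks. Then

$$\frac{\kappa^2}d\le\Big\|\sum_{l\text{ accepted}}P_l\Big\|_F^2\le\kappa+\frac{\kappa^2}{2d}.$$

So $\kappa\le2d$, and at most $2Q$ items are accepted.

The items are conditionally independent given $X$, so they carry at most $Nd/L=d$ nats about $X$. Encode each accepted row by Lemma 10 for the law of its item. The expected total length is at most $6d+\sum_{l=1}^N\mathbb E\eta_l\le Cd$. Thus $I(X;Y)\le Cd$.

*The information about a typical row.* Let $\pi_l$ be the probability that item 0 is wide and is linked to no item accepted among the first $l$. This sequence is nonincreasing. For $l<N$, exchangeability shows that $\pi_l$ is the probability that item $l+1$ is accepted. Hence $\pi_N\le2Q/N=2/Q$.

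Lemmas 7 and 10 give

$$\bar H\le d/L+3\,\mathbb E\kappa_0+\mathbb E\eta_0\le3d\Pr(\text{item 0 is wide})+Cd/Q.$$

Let $E$ be the event that item 0 is linked to some accepted item $l$ with $x_{j_0}^Tx_{j_l}=\Gamma_{j_0j_l}$. The equality always holds, so

$$\Pr(E)\ge\frac{\bar H}{3d}-\frac CQ.$$

Now make $(j_0,b_0,x_{j_0})$ independent of $Y$, keeping both marginal laws, and call the resulting probability $\Pr'$. Fix $l$ and condition on items $0$ and $l$ only. Their rows are then independent and regular. If the items are linked, the covariances satisfy

$$v^2\ge(\tau^2/3)^2\operatorname{tr}(P_0P_l)\ge\frac d{18Q^{14}}.$$

Lemma 9 and a union bound over all $l$, accepted or not, give

$${\Pr}'(E)\le CNQ^7d^{-1/16}\le d^{-1/20}.$$

By data processing,

$$I(j_0,b_0,x_{j_0};Y)\ge\Pr(E)\,\frac{\ln d}{20}-\ln2.$$

The index $j_0$ is independent of $(X,Y)$, and $b_0$ is conditionally independent of $Y$ given $(j_0,x_{j_0})$. So the left side equals $\frac1m\sum_iI(x_i;Y)$. ∎

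*Proof of Proposition 1.* There are at most $(d+1)^m$ diagonal Gram matrices, and this factor is absorbed by the claimed bound. Fix one that occurs, and let $X$ be uniform among the trinary matrices having it.

Apply Lemma 11 repeatedly, each time to the conditional law of $X$ given the variables $Y_1,\dots,Y_j$ revealed so far. The average conditional row entropy $\bar H_j$ satisfies $\bar H_0\le d\ln3$ and

$$\bar H_{j+1}\le\Big(1-\frac{\ln d}{60d}\Big)\bar H_j+C.$$

After $T=\lceil60td/\ln d\rceil$ rounds, $\bar H_T\le de^{-t}\ln3+Cd/\ln d$. Since $m\le d$,

$$H(X)\le I(X;Y_1,\dots,Y_T)+m\bar H_T\le C\,\frac{td^2}{\ln d}+Cmde^{-t}.$$

The entropy $H(X)$ is the logarithm of the number of matrices with the chosen Gram matrix. ∎
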